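# Rational versus Exponential Learning Curves When the Target Lies in the Class

Claude

*Autonomous unpublished manuscript*

We study how fast the expected error of a learner can decrease when the domain distribution is fixed and the target is a fixed member of a known class $C$. Schuurmans proposed an exact boundary between exponential and rational convergence for concept chains, and asked for the boundary in general. We show that his boundary is misplaced and find the right one: a chain admits exponential convergence if and only if it is a countable union of scattered chains. We also answer the general question. Under the usual measurability assumption, convergence is exponential when every trace of $C$ on a countable set is countable. It is rational when this fails but every such trace is a countable union of classes of finite VC dimension. Otherwise it is arbitrarily slow. For discrete distributions, the same three forms are the only possibilities for every class, measurable or not. These boundaries differ from those of universal learning theory, where the target need only be approximable by the class.

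## 1. INTRODUCTION

A learning curve records the expected error of a learner as the training sample grows, with the target concept and the domain distribution held fixed. Suppose the learner knows only that the target belongs to a class $C$. If $C$ has finite VC dimension, then expected error $O(t^{-1})$ is attainable from $t$ examples [8]. The matching minimax lower bound changes the distribution with $t$, so it does not prevent every individual curve from falling much faster.

Schuurmans [14] studied individual curves for *chains*, that is, classes linearly ordered by inclusion. His main result [14, Corollary 5] asserts that a chain has an exponential worst case curve if it is *scattered* (has no dense subchain), and a rational one otherwise. He left open the boundary for general classes, and the boundary when the learner knows the distribution.

### 1.1. *Issue*

Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [4] took up the general question. They proved that optimal curves are exponential, rational, or arbitrarily slow, according to whether the class has certain infinite trees. However, they admit every labelled distribution for which the *infimum* of the error over $C$ is zero. The targets in their lower bounds are limits of members of $C$, and need not belong to $C$.

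This distinction changes the answer. If $C$ is countable and contains the target, then guessing the first consistent concept in a fixed list converges exponentially (Proposition 1). So the finite subsets of $\mathbb N$ have exponential curves in the model of [14], although they require arbitrarily slow rates in the model of [4].

The same observation applies to the initial segments of $[0,1]$ with rational endpoints, which form a dense chain. Hence Theorem 5 and Corollaries 3 and 5 of [14] are false as stated. The faulty step is Lemma 9 there. It reuses an argument that needs each target's expected error to be at most a constant multiple of the average over targets, but the available bounds are of orders $t^{-1}$ and $t^{-1-2\varepsilon}$.

Thus neither [14] nor [4] locates the boundary for targets in the class, even for chains.

### 1.2. *Results*

Section 3 treats a known distribution. Exponential convergence is possible exactly when $C$ is countable modulo null sets. Otherwise every learner has error at least $(1-o(1))/(2et)$ infinitely often on some target (Corollary 1).

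Section 4 treats arbitrary classes under unknown discrete distributions. We introduce a dimension $\operatorname{vd}(C)$ and prove that it sorts all classes into exponential, rational, and arbitrarily slow (Corollary 2). When finite, it also determines the best coefficient of $t^{-1}$ within a factor $2e$. No measurability assumption is made.

Section 5 gives structural descriptions of the boundaries.

1. A chain has an exponential curve if and only if it is *σ-scattered*, meaning a countable union of scattered chains. Every other chain has a rational curve, with no loss of $\varepsilon$ in the exponent (Corollary 3).
2. For a measurable class and all Borel distributions, the form of the curve is determined by the traces of the class on countable sets (Corollary 4).

### 1.3. *Significance and Related Work*

The closest results are the trichotomy of [4] and its quantitative refinement [5], which extends the lower bounds of Antos and Lugosi [1]. The recent agnostic theory [7] also measures error against an infimum over the class. For discrete distributions, the model of [4] is ours applied to the closure of $C$ in $\{0,1\}^X$. Corollary 2 therefore extends that trichotomy from closed classes to all classes. Our upper bounds cannot be obtained by applying [4] to countably many pieces of $C$; see Section 6.

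We take several tools from [4]: functions that forbid label patterns, voting over batches with a holdout test, the use of the one-inclusion predictor of [8] with such functions, and a theorem on measurable strategies. Patterns of a fixed length appear in [5]. Our general lower bound takes a different route from theirs. It uses no trees, and extracts the required structure from any learner that converges too quickly. The argument is a Baire category analogue of the locking sequences of Blum and Blum [3].

The transfinite argument for chains is modelled on Ishiu and Moore's characterization of σ-scattered orders by countable "capturing" sets [9]. We prove the version we need in full. For measurable classes we use the classical device of unfolding a game [10, Section 21].

Related countability conditions are known for other criteria. Countable unions of VC classes arise in nonuniform learning [2]. Wu and Santhanam [16] show that, for a given distribution, finitely many online errors can be guaranteed almost surely exactly for effectively countable classes; Section 3 adds the gap up to $1/(2et)$. Lu [11, 12] characterizes forms of online learning with finitely many mistakes on a fixed target in the class.

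## 2. FORMAL MODEL

A concept is a subset $c$ of a domain $X$, identified with its indicator function. For a tuple $\mathbf x$, we write $c(\mathbf x)$ for its tuple of labels. The *trace* of a nonempty class $C$ on $Y\subseteq X$ is $C|Y=\{c\cap Y:c\in C\}$. A learner $L$ maps finite labelled sequences to subsets of $X$. Its learning curve for a distribution $\mathrm P$ and target $c$ is

$$r_t(L,\mathrm P,c)=\mathrm E_{\mathbf x\sim \mathrm P^t}\ \mathrm P\big(L(\mathbf x,c(\mathbf x))\,\triangle\, c\big).$$

We work in two settings.

- In the *discrete setting*, $X$, $C$, and $L$ are arbitrary, and $\mathrm P$ ranges over the distributions with countable support.
- In the *measurable setting*, which uses the assumptions of [4], $X$ is Polish and $C=\{c_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto c_\theta(x)$ is Borel. Here $\mathrm P$ ranges over all Borel distributions. Predictions must be universally measurable in the sample and the test point.

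**DEFINITION 1** (Worst Case Learning Curve). The worst case curve of $C$ is

1. *exponential* if some learner satisfies $r_t\le ae^{-bt}$ for every $c\in C$ and $\mathrm P$, with $a,b>0$ depending on $c$ and $\mathrm P$;
2. *rational* if some learner satisfies $r_t=O(t^{-1})$ for every $c\in C$ and $\mathrm P$, while every learner has $\limsup_t t\,r_t>0$ for some $c\in C$ and $\mathrm P$;
3. *arbitrarily slow* if, for every learner and every positive sequence $R(t)\to0$, some $c\in C$ and $\mathrm P$ give $\limsup_t r_t/R(t)=\infty$.

Nothing faster than exponential convergence is possible once $C$ contains two distinct concepts that agree somewhere [14, Proposition 2].

A chain is *dense* if it has at least two members and a third lies strictly between any two.

## 3. BASIC DICHOTOMY

In this section $\mathrm P$ is fixed, in either setting. Two concepts are *equivalent* if their distance $\mathrm P(c\triangle c')$ is zero.

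### 3.1. *Countable Concept Classes*

The upper bound is Gold's learning by enumeration [6].

**PROPOSITION 1** (Countable UB). *If $C$ has countably many equivalence classes under $\mathrm P$, some learner converges exponentially under $\mathrm P$ for every target in $C$. If $C$ is countable, one learner does so for every $\mathrm P$.*

*Proof.* List representatives $c_1,c_2,\dots$ of the equivalence classes, or all of $C$ if it is countable. Guess the first consistent one. If the target $c$ is equivalent to $c_j$, then $c_j$ is almost surely consistent. With $p_i=\mathrm P(c_i\triangle c)$ we get
$$r_t\le\sum_{i<j}p_i(1-p_i)^t.\qquad∎$$

### 3.2. *Uncountable Concept Classes*

**THEOREM 2** (Uncountable LB). *For any $L$ and $\mathrm P$, the targets $c$ with $\limsup_t t\,r_t(L,\mathrm P,c)<1/(2e)$ lie in countably many equivalence classes.*

*Proof.* Each such target lies in a set
$$A_{a,T}=\{c:\ r_t(L,\mathrm P,c)\le a/t\text{ for all }t\ge T\},$$
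with $a<1/(2e)$ rational and $T$ an integer.

Let $c,c'\in A_{a,T}$ have distance $p>0$. With probability $(1-p)^t$ they label the sample identically. The two errors then sum to at least $p$, as in [14, Proposition 2]. Hence $tp(1-p)^t\le2a$ for all $t\ge T$. For $t=\lfloor1/p\rfloor$, the left side tends to $1/e>2a$ as $p\to0$. So the nonzero distances within $A_{a,T}$ are bounded away from zero.

In both settings the measurable sets form a separable space under this distance. Therefore $A_{a,T}$ meets only countably many equivalence classes. ∎

Together these results give the distribution-specific boundary sought in [14, Section 6].

**COROLLARY 1.** *For a known $\mathrm P$, exponential convergence on all of $C$ is possible if and only if $C$ has countably many equivalence classes. Otherwise every learner has $\limsup_t t\,r_t\ge1/(2e)$ for some target in $C$.*

## 4. GENERAL TRICHOTOMY

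We now let the distribution be unknown, and work in the discrete setting. The relevant question is whether finitely many points, together with one integer, determine a constraint that the target satisfies on the whole support.

**DEFINITION 2** (Vetoes and Schemes). A *veto* of arity $k\ge1$ is a map $g:X^k\to\{0,1\}^k$. A concept $c$ *respects* $g$ on $Y$ if $c(\mathbf x)\ne g(\mathbf x)$ for every $\mathbf x\in Y^k$.

A *scheme* for $C$ assigns a countable set $H(S)$ of vetoes to each nonempty finite $S\subseteq X$, subject to the following condition. For every $c\in C$ and every nonempty countable $D\subseteq X$, there are a finite $S\subseteq D$ and a veto $g\in H(S)$ that $c$ respects on $D$.

**DEFINITION 3** (Veto Dimension). $\operatorname{vd}(C)$ is the least integer $d\ge0$ such that $C$ has a scheme with all arities at most $d+1$. We put $\operatorname{vd}(C)=\omega$ if $C$ has a scheme but none of bounded arity, and $\operatorname{vd}(C)=\infty$ if it has no scheme. These values are ordered $0<1<\dots<\omega<\infty$.

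If $C$ has VC dimension $d$, then all its members respect a single veto of arity $d+1$ on all of $X$. Hence $\operatorname{vd}(C)\le d$.

### 4.1. *From Learners to Schemes*

**THEOREM 3** (General LB). *Let $C$ be any class and $L$ any learner.*

1. *If $\operatorname{vd}(C)\ge k$ for an integer $k\ge1$, then some $c\in C$ and discrete $\mathrm P$ give $\limsup_t t\,r_t\ge k/(2e)$.*
2. *If $\operatorname{vd}(C)=\infty$ and $0<R(t)\to0$, then some $c\in C$ and discrete $\mathrm P$ give $\limsup_t r_t/R(t)=\infty$.*

*Proof.* In each part we assume that the conclusion fails and construct a scheme. Let $\Delta(D)$ be the space of distributions on a nonempty countable set $D$, with the total variation metric. Call a distribution *simple* if it has finite support and rational weights.

**LEMMA 1.** *Fix $L$, $c$, $D$, and countably many conditions of the form "$r_t(L,\mathrm P,c)\le\varphi(t)$ for all $t\ge T$." Suppose every $\mathrm P\in\Delta(D)$ satisfies one of them. Then a single one of them holds throughout a ball of some radius $\delta_0>0$ about a simple $\mathrm Q\in\Delta(D)$.*

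We build vetoes by testing $L$ on perturbations of simple distributions. Take a simple $\mathrm Q$ with support $S$, a labelling $\ell$ of $S$, a rational $\delta\in(0,1)$, and integers $t,k\ge1$. Define a veto $g$ of arity $k$ as follows.

If $\mathbf x\in X^k$ repeats a point or meets $S$, let $g(\mathbf x)$ be a pattern that no concept agreeing with $\ell$ gives to $\mathbf x$. Otherwise let
$$\mathrm P_{\mathbf x}=(1-\delta)\mathrm Q+\delta\,\mathrm U_{\mathbf x},$$
where $\mathrm U_{\mathbf x}$ is uniform on the points of $\mathbf x$. Let $c_{\mathbf y}$ label $S$ by $\ell$ and $\mathbf x$ by $\mathbf y$. Choose $g(\mathbf x)$ to be a pattern $\mathbf y$ that maximizes $r_t(L,\mathrm P_{\mathbf x},c_{\mathbf y})$.

**LEMMA 2.** *This maximum is at least $(\delta/2)(1-\delta/k)^t$.*

Let $H(S)$ consist of all vetoes obtained in this way, with $k$ fixed in part 1 and unrestricted in part 2. It is countable. Fix $c\in C$ and $D$. If $\mathrm Q\in\Delta(D)$ and $\ell$ is the labelling by $c$, then Lemma 2 shows that $c$ respects $g$ on $D$ whenever

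$$r_t(L,\mathrm P,c)<\frac\delta2\Big(1-\frac\delta k\Big)^t\quad\text{for all }\mathrm P\in\Delta(D)\text{ within distance }\delta\text{ of }\mathrm Q.\tag{1}$$

For part 1, apply Lemma 1 with $\varphi(t)=a/t$, where $a<k/(2e)$ is rational. Choose $t\ge T$ so large that $\delta=k/t<\min(\delta_0,1)$ and $(k/2)(1-1/t)^t>a$. Then (1) holds. So $H$ is a scheme of arity $k$, contradicting $\operatorname{vd}(C)\ge k$.

For part 2, apply Lemma 1 with $\varphi(t)=jR(t)$, where $j$ is an integer. Choose a positive rational $\delta<\min(\delta_0,1/2)$, then $t\ge T$ with $jR(t)<\delta/4$, and put $k=t$. Since $(1-\delta/t)^t\ge1-\delta\ge1/2$, condition (1) holds. So $H$ is a scheme, contradicting $\operatorname{vd}(C)=\infty$. ∎

### 4.2. *From Schemes to Learners*

**THEOREM 4** (General UB). *Suppose $\operatorname{vd}(C)\le\omega$, and fix any integers $1\le n(t)\le t$. There is a learner such that, for every $c\in C$ and discrete $\mathrm P$,*
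$$r_t\le\frac{K}{t-n(t)+1}+ae^{-b\,n(t)}\qquad\text{for all }t,\tag{2}$$
*where $K\ge0$ and $a,b>0$ depend on $c$ and $\mathrm P$. If $\operatorname{vd}(C)=d$ is finite, one may take $K=d$.*

*Proof.* We arrange the argument so that it can be reused in Section 5.2. The *violation* of a veto $g$ of arity $k$ is
$$v(g)=\mathrm P^k\{\mathbf x:c(\mathbf x)=g(\mathbf x)\}.$$
The veto is *sound* if $v(g)=0$. A *rule* maps sequences of some fixed length $m\ge1$ from $X$ to vetoes of some fixed arity. A countable family of rules *serves* $(\mathrm P,c)$ if one of its rules, applied to an i.i.d. sample, returns a sound veto with positive probability.

A scheme gives a family that serves every discrete pair. For each $m$, each $i$, and each arity $k$ used by the scheme, take the rule that returns the $i$th veto of arity $k$ in $H(S)$, where $S$ is the set of its $m$ input points. If there is no such veto, it returns a fixed one of arity $k$. Now apply Definition 2 with $D$ the support of $\mathrm P$. The resulting $S$ is the set of values of $|S|$ random points with positive probability.

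It remains to learn from a serving family. List its rules as $\rho_1,\rho_2,\dots$, each one infinitely often. Let $\rho_j$ have input length $m_j$ and arity $k_j$.

**Strategy VOTE.** Given $n$ examples, form two disjoint parts of size $n'=\lfloor n/2\rfloor$.

1. For each $j\le n$ with $m_j,k_j\le n'$, apply $\rho_j$ to $N_j=\lfloor n'/m_j\rfloor$ disjoint blocks of the first part.
2. Cut the second part into $\lfloor n'/k_j\rfloor$ disjoint $k_j$-tuples. A veto from step 1 *survives* if on none of these tuples does it output the observed labels.
3. Select the least $j$ with at least $N_j/j$ survivors. Let $\hat g(\mathbf x)$ be the pattern that these survivors output most often at $\mathbf x$, with ties broken lexicographically.

If no $j$ qualifies, let $\hat g$ be a constant veto of arity $k_1$.

**LEMMA 3.** *If the family serves $(\mathrm P,c)$, there are $J$ and $a,b>0$ such that, with probability at least $1-ae^{-bn}$, VOTE selects some $j\le J$ and $\hat g$ is sound.*

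**LEMMA 4.** *There is a predictor which, given a sound veto of arity $k$ and $s$ fresh examples, has expected error at most $(k-1)/(s+1)$.*

Run VOTE on $n(t)$ examples, and give $\hat g$ and the remaining examples to this predictor. This proves (2) with $K=\max_{j\le J}k_j-1$, which is at most $d$ if all arities are at most $d+1$. ∎

Take $n(t)=t$ when $\operatorname{vd}(C)=0$, and $n(t)=\lceil\sqrt t\,\rceil$ otherwise. Theorems 3 and 4 then give the following.

**COROLLARY 2** (Trichotomy). *In the discrete setting, the worst case curve of any class $C$ is exponential if $\operatorname{vd}(C)=0$, rational if $1\le\operatorname{vd}(C)\le\omega$, and arbitrarily slow if $\operatorname{vd}(C)=\infty$. If $\operatorname{vd}(C)=d$ is finite, then*
$$\frac d{2e}\ \le\ \inf_L\ \sup_{c\in C,\ \mathrm P}\ \limsup_{t\to\infty}\ t\,r_t(L,\mathrm P,c)\ \le\ d.\tag{3}$$

## 5. EXACT BOUNDARY

We now compute the veto dimension, first for all chains and then for all measurable classes.

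### 5.1. *Concept Chains*

**THEOREM 5** (Chain LB). *If a chain $C$ is not σ-scattered, then for every learner some $c\in C$ and discrete $\mathrm P$ give $\limsup_t t\,r_t\ge1/(2e)$.*

*Proof.* The substance of the theorem is the following fact about orders.

**LEMMA 5.** *Every chain of veto dimension $0$ is σ-scattered.*

Thus $\operatorname{vd}(C)\ge1$, and Theorem 3 applies with $k=1$. ∎

For the converse, let $\hat C$ be the closure of $C\cup\{\varnothing,X\}$ under arbitrary unions and intersections, and call its members *cuts*. Write $x\preceq y$ if every concept of $C$ containing $y$ contains $x$. This is a total preorder in which every cut is downward closed, so $\hat C$ is a chain. It is complete, and hence compact in its order topology.

**THEOREM 6** (σ-Scattered UB). *For every σ-scattered chain $C$ there is a learner with the following property. Let $c\in C$, and let $\mathrm P$ be any distribution for which the cuts are measurable, for instance any discrete distribution. Then for some $p>0$ and all $t$, the hypothesis has error zero outside an event of probability at most $2(1-p)^t$.*

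*Proof.* We combine enumeration with the preference for high-order limits in Schuurmans's strategy CHOLC [14].

**LEMMA 6.** *There are a set $M$ with $C\subseteq M\subseteq\hat C$ and a total preorder on $M$, called priority, such that:*

1. *every closed interval of $\hat C$ that meets $M$ has a member of highest priority;*
2. *if $F_h$ is the set of members of $M$ with priority at least that of $h\in M$, then every accumulation point of $F_h$ lies in $M$ and has strictly higher priority than $h$.*

The cuts consistent with a sample form a closed interval containing the target. So the following strategy is well defined.

**Strategy TOP.** Output a consistent cut $\hat h\in M$ of highest priority.

We show that $\mathrm P(c\setminus\hat h)=0$ outside an event of probability at most $(1-p)^t$, for some $p>0$. Taking complements gives the same statement for $\hat h\setminus c$, and the theorem follows. Let
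$$u=\bigcap\{h\in\hat C:\ h\subseteq c,\ \mathrm P(c\setminus h)=0\}.$$

Suppose first that $\mathrm P(c\setminus u)>0$. A sample point $x\in c\setminus u$ lies outside some cut $h$ with $\mathrm P(c\setminus h)=0$. Since $x\in\hat h$, we have $\hat h\supseteq h$. So $p=\mathrm P(c\setminus u)$ works.

Suppose now that $\mathrm P(c\setminus u)=0$. Almost surely every cut in $[u,c]$ is consistent. Let $h$ have highest priority in $[u,c]$. Then almost surely $\hat h\in F_h$. Also, $u$ is not an accumulation point of $F_h$, by Lemma 6.

If no member of $F_h$ lies strictly below $u$, then $\hat h\supseteq u$ and we are done. Otherwise the union $f$ of those members is a cut strictly below $u$. The definition of $u$ gives $\mathrm P(c\setminus f)>0$. Any sample point in $c\setminus f$ eliminates all those members, and so forces $\hat h\supseteq u$. Take $p=\mathrm P(c\setminus f)$. ∎

A chain has VC dimension at most $1$, and hence veto dimension at most $1$. Theorems 4, 5, and 6 therefore give the replacement for [14, Corollary 5].

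**COROLLARY 3** (Exact Boundary for Chains). *In the discrete setting, the worst case curve of a chain is exponential if the chain is σ-scattered, and rational if it is not.*

### 5.2. *Measurable Concept Classes*

**DEFINITION 4** (Trace Dimension). $\operatorname{td}(C)$ is the least integer $d\ge0$ such that, for every countable $D\subseteq X$, the trace $C|D$ is a countable union of classes of VC dimension at most $d$. If there is no such $d$, but every such trace is a countable union of classes of finite VC dimension, we put $\operatorname{td}(C)=\omega$. Otherwise $\operatorname{td}(C)=\infty$.

In particular, $\operatorname{td}(C)=0$ means that all traces on countable sets are countable.

Every class satisfies $\operatorname{td}(C)\le\operatorname{vd}(C)$. Indeed, a scheme assigns only countably many vetoes to the finite subsets of $D$, and the traces respecting a veto of arity $k$ shatter no $k$ points. The converse is harder because Definition 4 allows unrelated decompositions for different sets $D$.

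**THEOREM 7** (Measurable UB). *In the measurable setting, $\operatorname{vd}(C)=\operatorname{td}(C)$. If this value is at most $\omega$, the conclusion of Theorem 4 holds for all Borel distributions, with a universally measurable learner.*

*Proof.* We may assume $\operatorname{td}(C)\le\omega$. Put $k_n=d+1$ if $\operatorname{td}(C)=d$ is finite, and $k_n=n$ otherwise.

Every nonempty Polish space is a continuous image of $\mathcal N=\mathbb N^{\mathbb N}$, so we may take $\Theta=\mathcal N$. Borel sets are projections of closed sets along $\mathcal N$ [10, Section 14]. Hence there are closed sets $F_n\subseteq\mathcal N\times X^{k_n}\times\{0,1\}^{k_n}\times\mathcal N$ with
$$c_\theta(\mathbf x)=\mathbf y\iff(\theta,\mathbf x,\mathbf y,w)\in F_n\text{ for some }w\in\mathcal N.$$

Consider the following game. In round $n\ge1$, Player I plays $a_n\in\mathbb N$ and $\mathbf x_n\in X^{k_n}$, and Player II replies with $\mathbf y_n\in\{0,1\}^{k_n}$. The integers encode points $w_0,w_1,\ldots\in\mathcal N$ by
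$$w_i(j)=a_{2^i(2j+1)}\qquad(i,j\ge0).$$
Player I wins if $(w_0,\mathbf x_n,\mathbf y_n,w_n)\in F_n$ for every $n\ge1$. Thus I must spell out one concept that agrees with all the replies, together with witnesses of that agreement. Note that $a_n$ is a digit of some $w_i$ with $i<n$.

**LEMMA 7.** *Player II has a universally measurable winning strategy $\mathbf y_n=\tau_n(a_1,\mathbf x_1,\dots,a_n,\mathbf x_n)$.*

Let $H(S)$ be the countable set of all vetoes
$$\tau_n(a_1,\mathbf x_1,\dots,a_{n-1},\mathbf x_{n-1},a_n,\ \cdot\ ),\tag{4}$$
where $n$ and the $a_i$ are arbitrary and the $\mathbf x_i$ are tuples from $S$.

**LEMMA 8.** *$H$ is a scheme for $C$.*

This proves $\operatorname{vd}(C)\le\operatorname{td}(C)$. Next form one rule for each choice of $m$, $n$, integers $a_1,\dots,a_n$, and index tuples from $\{1,\dots,m\}$ of lengths $k_1,\dots,k_{n-1}$. The rule reads $\mathbf x_1,\dots,\mathbf x_{n-1}$ from those positions of its input and returns (4).

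**LEMMA 9.** *These rules serve $(\mathrm P,c)$ for every Borel $\mathrm P$ and every $c\in C$.*

Lemmas 3 and 4 do not use discreteness, so (2) follows as before. For each $t$, the prediction is obtained from finitely many evaluations of the $\tau_n$ and finitely many Borel operations. It is therefore universally measurable. ∎

Discrete distributions are Borel, so Theorem 3 supplies the matching lower bounds.

**COROLLARY 4** (Exact Boundary for Measurable Classes). *In the measurable setting, the worst case curve of $C$ is*

1. *exponential if and only if $C|D$ is countable for every countable $D$;*
2. *rational if and only if some such trace is uncountable, but each is a countable union of classes of finite VC dimension;*
3. *arbitrarily slow in all other cases.*

*Moreover, (3) holds with $d=\operatorname{td}(C)$ when this is finite, and Corollary 3 holds in this setting too.*

## 6. DISCUSSION AND RESEARCH DIRECTIONS

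Corollary 4 does not reduce to [4] by a countable decomposition of the class. Let $X=\mathbb R^{\mathbb N}$, and for $\theta\in\mathbb R$ let $c_\theta$ be the set of sequences in which $\theta$ occurs. This class is measurable. Only countably many $c_\theta$ meet any given countable set, so its curve is exponential.

However, any decomposition of this class into countably many pieces has an infinite piece. In that piece choose distinct parameters $\theta_F$ indexed by the finite sets $F\subseteq\mathbb N$, and let $x_i$ enumerate $\{\theta_F:i\in F\}$. The piece shatters every finite subset of $\{x_i:i\in\mathbb N\}$. It therefore has an infinite VCL tree, which is the criterion for arbitrarily slow rates in [4].

Measurability cannot be dropped from Theorem 7. An *Aronszajn line* is an uncountable linear order that contains no copy of $\omega_1$, of its reverse, or of an uncountable set of reals. Such orders exist in ZFC [15]. Let $C$ be the chain of closed initial segments $\{x:x\le a\}$ of one. Every uncountable scattered order contains $\omega_1$ or its reverse [13, Chapter 5]. So $C$ is not σ-scattered, and its curve is rational.

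Yet for each discrete $\mathrm P$, the monotone map $c\mapsto\mathrm P(c)$ has countable range, since otherwise an uncountable suborder would embed in $\mathbb R$. Hence $\operatorname{td}(C)=0$, and a learner that knows $\mathrm P$ converges exponentially. This also shows that the distribution in Theorem 5 must sometimes depend on the learner. For measurable classes it need not: if $C|D$ is uncountable, then by Theorem 2 any $\mathrm P$ on $D$ with all weights positive is hard for every learner.

We have not determined the exact coefficient in (3) for a given class. Our general learners also rely on choice or on transfinite constructions, and we make no claim about their computability. It would be interesting to know which classes, besides the measurable ones, satisfy $\operatorname{vd}(C)=\operatorname{td}(C)$.

## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* The quantity $r_t(L,\mathrm P,c)$ is the expectation under $\mathrm P^{t+1}$ of a fixed function with values in $\{0,1\}$. It is therefore continuous in $\mathrm P$, and each condition defines a closed subset of $\Delta(D)$. This space is complete, so by the Baire category theorem one of these subsets has nonempty interior. The simple distributions are dense, so that interior contains one. ∎

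*Proof of Lemma 2.* Choose $\mathbf y$ uniformly at random. Each of the $k$ points of $\mathbf x$ has mass $\delta/k$, and is absent from the sample with probability $(1-\delta/k)^t$. When it is absent, its label is independent of the labelled sample, so $L$ misclassifies it with probability $1/2$. Summing over the $k$ points bounds the average over $\mathbf y$, and hence the maximum. ∎

*Proof of Lemma 3.* Let $V_j$ be the violation of the veto that $\rho_j$ returns on a random input. Every rule is listed infinitely often, so some $J$ has $\Pr(V_J=0)\ge2/J$. Put
$$\eta=\min_{j\le J}\,2^{-k_j}/j,$$
and choose $\varepsilon\in(0,1)$ with $\Pr(0<V_j\le\varepsilon)\le\eta/2$ for all $j\le J$. Let $n$ be large enough that VOTE examines every $j\le J$; smaller $n$ are absorbed in the constant $a$. Consider three events.

(a) At least $N_J/J$ of the vetoes from $\rho_J$ are sound and survive.

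(b) For each $j\le J$, fewer than $\eta N_j$ of the vetoes from $\rho_j$ have violation in $(0,\varepsilon]$.

(c) For each $j\le J$, no veto from $\rho_j$ with violation above $\varepsilon$ survives.

For fixed $j$, the vetoes are independent of one another and of the second part of the sample. In particular, sound vetoes survive almost surely. By Hoeffding's inequality and a union bound, the probability that any of the three events fails is at most
$$e^{-2N_J/J^2}+\sum_{j\le J}\Big(e^{-\eta^2N_j/2}+N_j(1-\varepsilon)^{\lfloor n'/k_j\rfloor}\Big)\le ae^{-bn}$$
for suitable $a,b>0$.

Suppose all three hold. By (a), some $j\le J$ is selected. By (b) and (c), fewer than $\eta N_j$ of its survivors are unsound. At every $\mathbf x$, the pattern $\hat g(\mathbf x)$ is output by at least $2^{-k_j}N_j/j\ge\eta N_j$ survivors, and hence by a sound one. So $\{\mathbf x:c(\mathbf x)=\hat g(\mathbf x)\}$ lies in a finite union of null sets. ∎

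*Proof of Lemma 4.* We use the following result of [8]. Let $F\subseteq\{0,1\}^N$ have VC dimension at most $k-1$, and join two members of $F$ when they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $k-1$.

Fix a linear order on $X$, Borel in the measurable setting. Sort the $s$ training points and the test point into a list $z_1,\dots,z_{s+1}$. Let $F$ consist of the $\mathbf y\in\{0,1\}^{s+1}$ such that
$$(y_{i_1},\dots,y_{i_k})\ne g(z_{i_1},\dots,z_{i_k})\quad\text{for all distinct }i_1,\dots,i_k,$$
where $g$ is the given veto. This set shatters no $k$ coordinates. Orient its edges as above, in a way that depends only on $F$.

If the test point occurs in the training sample, copy its label. Otherwise exactly one coordinate is unknown. If just one completion lies in $F$, use it. If both do, use the head of the edge between them. If neither does, predict $0$.

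Since $g$ is sound, the true labelling lies in $F$ almost surely. A mistake then requires an edge directed away from the true labelling, in the coordinate of the test point. Given the sorted list, at most $k-1$ of the $s+1$ choices of test point cause a mistake. Exchangeability gives the bound. ∎

*Proof of Lemma 5.* Identify a veto $g$ of arity $1$ with the set $\{x:g(x)=0\}$. The scheme then consists of countable families $H(S)$ of subsets of $X$, and every nonempty countable $Y$ has the following property.

**P1.** *For each $c\in C$ there are a finite $S\subseteq Y$ and $h\in H(S)$ with $h\cap Y=c\cap Y$.*

In fact P1 holds for every nonempty $Y\subseteq X$. Suppose it fails for $c$ and $Y$. For each finite $S\subseteq Y$ and $h\in H(S)$, choose a point of $Y\cap(h\triangle c)$. Closing a singleton of $Y$ under these choices gives a countable set on which P1 fails, a contradiction.

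We prove by induction on $\kappa=|Y|$ that $C|Y$ is σ-scattered. The case $Y=X$ is the lemma. If $Y$ is countable, then P1 shows that $C|Y$ is countable. So let $\kappa$ be uncountable, and write $Y=\{y_\eta:\eta<\kappa\}$.

*Approximations.* For $Z\subseteq Y$, put
$$E(Z)=\{h\cap Y:\ h\in H(S)\text{ for some nonempty finite }S\subseteq Z\}.$$
For each pair of distinct members of $E(Y)$, choose a point at which they differ. For $\xi\le\kappa$, let $Y_\xi$ be the smallest set that contains $y_0$, every $y_\eta$ with $\eta<\xi$, and the chosen point of every pair from $E(Y_\xi)$.

This closure adds countably many points for each finite subset. Hence the sets $Y_\xi$ increase, are continuous at limit ordinals, satisfy $|Y_\xi|<\kappa$ for $\xi<\kappa$, and end with $Y_\kappa=Y$.

For $c\in C|Y$ and $\xi\le\kappa$, exactly one $e_\xi(c)\in E(Y_\xi)$ agrees with $c$ on $Y_\xi$. Existence is P1, and uniqueness holds because $Y_\xi$ separates the members of $E(Y_\xi)$. Thus $e_\xi(c)$ depends only on $\xi$ and $c\cap Y_\xi$.

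Put $\xi_0=0$. As long as $e_{\xi_i}(c)\ne c$, let $\xi_{i+1}$ be the least $\xi$ such that $e_{\xi_i}(c)$ and $c$ differ on $Y_\xi$. Then $\xi_i<\xi_{i+1}<\kappa$.

This sequence is finite. Otherwise let $\lambda\le\kappa$ be its supremum. By continuity, $e_\lambda(c)\in E(Y_{\xi_i})$ for some $i$, and uniqueness gives $e_\lambda(c)=e_{\xi_i}(c)$. But $e_\lambda(c)$ agrees with $c$ on $Y_{\xi_{i+1}}$, a contradiction. So $c=e_{\xi_n}(c)$ for a last index $n$.

*Colouring.* By the induction hypothesis, for each $\xi<\kappa$ there is a map $\chi_\xi:C|Y_\xi\to\mathbb N$ with scattered fibres. Give $c$ the colour
$$\big(\chi_{\xi_0}(c\cap Y_{\xi_0}),\dots,\chi_{\xi_n}(c\cap Y_{\xi_n})\big).$$
There are countably many colours, so it suffices to show that each colour class is scattered.

Suppose $B$ is a dense chain of one colour. Then $n$ is constant on $B$, and we may assume $B$ has no endpoints. For $i=0,\dots,n$ in turn, we shrink $B$ to a nonempty open subinterval on which $\xi_i$ and $e_{\xi_i}$ are constant. The ordinal $\xi_0$ is constant from the start.

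Assume $\xi_i=\xi$ on $B$. The map $c\mapsto c\cap Y_\xi$ is monotone and sends $B$ into one scattered fibre of $\chi_\xi$. It cannot be injective, so it is constant between some two members of $B$. Shrink $B$ to that interval. Then $e_\xi(c)$ has a constant value $e$.

If $i<n$, choose $c_0\in B$ that minimizes $\xi_{i+1}$, and call the minimum $\mu$. The set
$$\{c\in B:\xi_{i+1}(c)>\mu\}=\{c\in B:c\cap Y_\mu=e\cap Y_\mu\}$$
is convex and omits $c_0$. It therefore lies on one side of $c_0$. Shrink $B$ to an interval on the other side, where $\xi_{i+1}=\mu$.

At $i=n$, every member of the infinite chain $B$ equals $e$. This is a contradiction. ∎

*Proof of Lemma 6.* Write $C=\bigcup_{n\ge1}C_n$ with each $C_n$ scattered. Let $K_n$ be the topological closure of $C_n$ in $\hat C$.

First, $K_n$ is scattered. Suppose it has a dense subchain $B$. The open interval between any two members of $B$ meets $K_n$, and hence meets $C_n$. Embed the lexicographic order $\mathbb Q\times\{0,1\}$ in $B$, and for each $q$ pick a member of $C_n$ between the images of $(q,0)$ and $(q,1)$. These form a dense subchain of $C_n$, a contradiction.

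Second, every nonempty $Z\subseteq K_n$ has an isolated point. Otherwise every open interval that meets $Z$ contains three points of $Z$, and the middle one splits it into two open intervals that meet $Z$. Repeating this, the splitting points form a dense subchain of $K_n$.

Now form the Cantor–Bendixson derivatives $K_n^{(\alpha)}$, removing isolated points at successor stages and intersecting at limits. They are closed and eventually empty. Let $M=\bigcup_nK_n$. For $h\in M$, let $n(h)$ be the least $n$ with $h\in K_n$, and let $\alpha(h)$ be the largest $\alpha$ with $h\in K_{n(h)}^{(\alpha)}$. Give higher priority to smaller $n(h)$ and, when these are equal, to larger $\alpha(h)$.

For property 1, take the least $n$ such that the interval meets $K_n$. By compactness there is a largest $\alpha$ such that it meets $K_n^{(\alpha)}$. Any point of that intersection has highest priority.

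For property 2, put $n=n(h)$ and $\alpha=\alpha(h)$. Then
$$F_h=K_1\cup\dots\cup K_{n-1}\cup K_n^{(\alpha)}.$$
Its accumulation points lie in $K_1\cup\dots\cup K_{n-1}\cup K_n^{(\alpha+1)}$, and all members of this set have strictly higher priority than $h$. ∎

*Proof of Lemma 7.* We use [4, Theorem B.1], which states the following. Suppose Player I moves in Polish spaces and Player II in countable sets. Suppose the set of plays won by II is coanalytic, and each such play has a finite prefix all of whose continuations are won by II. Then one of the players has a universally measurable winning strategy.

In our game the set of plays won by I is closed in the product topology, so these hypotheses hold. It remains to show that I has no winning strategy.

Fix any strategy for I. Since II has finitely many options in each round, the set $D$ of all points that this strategy can ever play is countable. Write $C|D=\bigcup_{n\ge1}V_n$, where $V_n$ shatters no $k_n$ points. This is possible by Definition 4, inserting empty classes if $k_n=n$.

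In round $n$, let II reply with a pattern that no member of $V_n$ gives to $\mathbf x_n$. Then no concept of $C$ agrees with all the replies. In particular $c_{w_0}$ does not, so I loses. ∎

*Proof of Lemma 8.* Suppose the scheme condition fails for $c_\theta$ and $D$. We construct a play that defeats $\tau$. Put $w_0=\theta$.

At the start of round $n$, the points $w_0,\dots,w_{n-1}$ have been chosen, and they determine $a_n$. The earlier tuples come from $D$, so the veto (4) lies in $H(S)$ for some finite $S\subseteq D$. By assumption $c_\theta$ does not respect it on $D$. Hence I can play a tuple $\mathbf x_n$ from $D$ to which $\tau$ replies with $\mathbf y_n=c_\theta(\mathbf x_n)$. Choose $w_n$ with $(\theta,\mathbf x_n,\mathbf y_n,w_n)\in F_n$.

Player I wins the resulting play, contradicting Lemma 7. ∎

*Proof of Lemma 9.* Draw an infinite i.i.d. sequence from $\mathrm P$, and let $D$ be its set of values. Apply each rule to the initial segment of the appropriate length. By Lemma 8, the target respects at least one of the resulting vetoes on $D$.

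Fix a rule and condition on its input. If its veto is unsound, then almost surely it outputs the true labels on one of the infinitely many disjoint later tuples. There are countably many rules, so almost surely every resulting veto that is respected on $D$ is sound.

Thus almost surely some rule returns a sound veto. By countable additivity, some fixed rule does so with positive probability. ∎

## REFERENCES

1. A. Antos and G. Lugosi, Strong minimax lower bounds for learning, *Mach. Learning* **30** (1998), 31–56.
2. G. M. Benedek and A. Itai, Nonuniform learnability, *J. Comput. System Sci.* **48** (1994), 311–323.
3. L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Inform. and Control* **28** (1975), 125–155.
4. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, A theory of universal learning, *in* "Proceedings of STOC, 2021"; full version, arXiv:2011.04483.
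5. O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin, Fine-grained distribution-dependent learning curves, *in* "Proceedings of COLT, 2023"; arXiv:2208.14615.
6. E. M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967), 447–474.
7. S. Hanneke and S. Moran, A theory of universal agnostic learning, arXiv:2601.20961, 2026.
8. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994), 248–292.
9. T. Ishiu and J. T. Moore, Minimality of non-σ-scattered orders, *Fund. Math.* **205** (2009), 29–44.
10. A. S. Kechris, "Classical Descriptive Set Theory," Springer, New York, 1995.
11. Z. Lu, When is inductive inference possible?, *in* "Advances in Neural Information Processing Systems, 2024"; arXiv:2312.00170.
12. Z. Lu, An order-theoretic characterization of consistent inductive inference, arXiv:2609.28551, 2026.
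13. J. G. Rosenstein, "Linear Orderings," Academic Press, New York, 1982.
14. D. Schuurmans, Characterizing rational versus exponential learning curves, *J. Comput. System Sci.* **55** (1997), 140–160.
15. S. Todorčević, Trees and linearly ordered sets, *in* "Handbook of Set-Theoretic Topology," pp. 235–293, North-Holland, Amsterdam, 1984.
16. C. Wu and N. Santhanam, Non-uniform consistency of online learning with random sampling, *in* "Proceedings of ALT, 2021," PMLR **132**, pp. 1265–1285.
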